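# String Stability of Undirected Leader-Follower Formations under Byzantine Attacks: How Many Relay Hops Are Needed?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately a leader-follower formation can be kept when the followers sense only relative positions, suffer disturbances bounded by $\delta$, and interact with Byzantine agents. The network is undirected and known, and messages of unrestricted size travel $l\ge2$ hops per step. Each $l$-hop neighborhood contains at most $f$ adversaries, and the leaders form a clique of at least $2f+1$ among $n\ge3f+1$ agents. For fixed $f$ and exact measurements, we prove that the best worst-case spacing error over all algorithms lies, up to constant factors, between
$$\delta\Big(1+\frac\rho l+\frac{\log D}{l}\Big)\quad\text{and}\quad\delta\Big(1+\frac\rho l\Big)\Big(1+\frac{\log D}{l}\Big).$$
Here $D$ is the largest distance from the leaders, and $\rho$ is the longest detour that two adversarial sets can force between nearby agents. Hence an error independent of the network size is attainable if and only if $l=\Omega(\rho+\log D)$. Our algorithm adds no agents or links, follows any reference of speed at most $\delta$, and uses inputs of size at most $6\delta$. If each link is only guaranteed to be active once in every $K\ge2$ steps, no relay range suffices: for bounded $f$ and $\rho$, the optimal error has order $K\delta\log D$. An example shows that the assumption $l\ge2$ cannot be dropped.

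**Index Terms.** Byzantine agents, formation control, multi-hop relays, string stability, time-varying topology.

## I. Introduction

The security of multi-agent systems has become a central concern in cooperative control. In resilient consensus, normal agents must agree although some of their neighbors transmit false data. The mean subsequence reduced (MSR) algorithms achieve this by discarding extreme values [2], and multi-hop relays widen the class of networks on which they succeed [3]. Leader-follower versions steer the normal agents to an external reference [4], [5]. Yuan and Ishii [1] combined these directions. They analyzed multi-hop MSR algorithms through the notion of jointly robust following graphs and applied them to formation control with a constant reference and no disturbances.

A physical formation also needs a guarantee on its accuracy. Disturbances act continually and the leaders move, while nearby agents must keep their spacing to avoid collisions and preserve links. A bound on spacing errors that is independent of the size of the formation is known as string stability [6]. Even without attacks, relative feedback often fails to scale. Negative results for higher-order agents cover linear controllers of limited range [7], [8] and broad classes of nonlinear controllers [9].

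A closely related problem in distributed computing is gradient clock synchronization [10]. Without faults, the optimal skew between neighboring clocks is logarithmic in the diameter [11]. Bund, Lenzen, and Rosenbaum [12] retained this bound under Byzantine faults by replacing each node with a clique of $3f+1$ copies and each link with a complete bipartite graph. Lenzen and Srinivas [13] obtained it on a sparse directed grid with randomly placed faults. Both fault-tolerant results concern networks built for the purpose.

In this paper, the network is given. We ask how far messages must be relayed before some algorithm can keep the formation under attack. Our contributions are as follows.

First, for static undirected networks with exact relative measurements, fixed $f$, and $l\ge2$, we give a necessary and sufficient condition for string stability under the assumptions of Section II. The relay range must be at least of order $\rho+\log D$. Necessity holds for all algorithms, with arbitrary memory, messages, and inputs. Sufficiency is proved by an algorithm with bounded inputs. The condition differs from that of [1]: a robust following graph can require a relay range proportional to its depth.

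Second, we consider links that are only jointly active. For bounded $f$ and $\rho$, the optimal error is then logarithmic in $D$ for every $l\ge2$. Thus time variation, which does not obstruct convergence in [1], does obstruct string stability. We also exhibit networks whose optimal error is at least linear in $D$ in the one-hop model and logarithmic in the two-hop model.

Section II states the problem, and Section III introduces the detour length. Sections IV and V treat static and time-varying networks, respectively. Section VI concludes the paper.

## II. Preliminaries and Problem Settings

### A. Graph Notions

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected undirected graph with $n$ nodes and hop distance $d$. We write $B(v,t)$ for the ball of radius $t$ about $v$, and $\mathcal G-\mathcal X$ for the graph with the node set $\mathcal X$ removed. The leaders form a set $\mathcal L$, and the other nodes are followers. The *level* of $v$ is $h(v)=d(v,\mathcal L)$, and the *depth* is $D=\max_vh(v)\ge1$.

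The notation $y=z\pm e$ means $|y-z|\le e$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. We write $\operatorname{med}$ for the lower median. If a list has at least $2f+1$ entries and all but at most $f$ of them lie in an interval, then so does its median.

### B. System Model

Let $x_i[k]\in\mathbb R$ be the position of agent $i$ minus its desired offset in the formation. Several spatial axes can be treated separately. Fix $\delta>0$. Each normal leader $i$ knows the reference $r$ and satisfies
$$x_i[k]=r[k],\qquad |r[k+1]-r[k]|\le\delta .$$
Each normal follower $i$ starts in formation and obeys
$$x_i[k+1]=x_i[k]+u_i[k]+w_i[k],\qquad |w_i[k]|\le\delta,\qquad x_i[0]=r[0].\tag{1}$$

Step $k$ has three phases:

1. Each agent $i$ measures $x_j[k]-x_i[k]$ for every neighbor $j$, with error at most $\eta\ge0$.
2. All agents perform $l$ rounds of message exchange with their neighbors.
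3. Each follower chooses $u_i[k]$.

The *history* of an agent consists of everything it has observed so far. An *algorithm* is any collection of deterministic rules mapping histories to messages and inputs.

Unlike in [1], followers do not know their absolute positions, and relays may process the data they forward.

**Assumption 1.** The agents know $\mathcal G$, $\mathcal L$, $f$, $l$, $\delta$, and $\eta$. The leaders are pairwise adjacent, $|\mathcal L|\ge2f+1$, and $n\ge3f+1$.

### C. Threat Model

**Definition 1 ($f$-local set).** A set $\mathcal F\subset\mathcal V$ is $f$-local if $|\mathcal F\cap B(v,l)|\le f$ for every $v\in\mathcal V$.

This is the $l$-hop local model of [1], except that the bound is imposed around every node and not only around normal ones. Subsets of $f$-local sets are $f$-local. As in [1], a larger $l$ both speeds up communication and makes the adversaries sparser.

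**Definition 2 (Byzantine agents).** The adversaries form a fixed, unknown $f$-local set $\mathcal A$, which may contain leaders. They choose all messages they send and all measurements taken of them, separately for each neighbor. A receiver knows which neighbor a message comes from. Agents outside $\mathcal A$ are *normal*.

**Problem 1.** The *spacing error* of an algorithm is the supremum of $|x_a[k]-x_b[k]|$ over all executions, all times $k$, and all normal $a,b$ with $d(a,b)\le2$. Determine its infimum $E^*$ over all algorithms. A family of networks, each with its own relay range, is *string stabilizable* if $E^*/\delta$ is bounded over the family.

Pairs at distance two are included because two nearby agents must keep their spacing even when the agent between them is adversarial.

## III. The Detour Length

### A. Definition and Examples

**Definition 3 (Detour length).** The detour length $\rho\in\{1,2,\dots,\infty\}$ is the largest distance in $\mathcal G-(\mathcal F_1\cup\mathcal F_2)$ between two remaining nodes $a,b$ with $d(a,b)\le2$, over all $f$-local sets $\mathcal F_1,\mathcal F_2$.

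For $t\le l$, the inequality $\rho\le t$ says that two nodes at distance two remain within $t$ hops after any $2f$ other nodes are removed. This holds, for instance, if every such pair is joined by $2f+1$ internally disjoint paths of at most $t$ hops.

**Example 1.** Consider a platoon on $\{1,\dots,n\}$ in which $i$ and $j$ are adjacent when $0<|i-j|\le R$, where $R\ge2f+1$. The first $2f+1$ agents are leaders. Let $a+R<b\le a+2R$. For $j=1,\dots,R$, take the path $(a,a+j,a+j+R,b)$, omitting its third node if $a+j+R\ge b$. These paths are internally disjoint and lie in $B(a+R,1)$. Hence $\rho\le3$.

**Example 2.** Let $f\ge1$. Take two equal platoons that share their leaders, and join their last agents $e,e'$ by one link. Each follower has at least $2f+1$ neighbors ahead of it, so this is an $(f+1)$-robust following graph with one hop in the sense of [1]. After $e$ is removed, however, its predecessor can reach $e'$ only through the leaders. Hence $\rho\ge2D-1$.

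### B. Properties

Define
$$\sigma=1+\frac{f\rho}{l},\qquad\lambda(t)=\sigma t+2f\rho .\tag{2}$$
The next lemma is proved in Appendix A.

**Lemma 1.** *Let Assumption 1 hold and let $\rho<\infty$.*

1. *If $\mathcal X$ is a union of two $f$-local sets, any $a,b\notin\mathcal X$ are joined in $\mathcal G-\mathcal X$ by a path of at most $\lambda(d(a,b))$ hops.*
2. *Every node $v$ belongs to a set $\mathcal Q_v\subset B(v,2)$ of $3f+1$ nodes.*

We fix these sets and call them *committees*. For $l\ge2$, each committee contains at most $f$ adversaries.

## IV. Resilient Formation Keeping in Static Networks

### A. Main Result

**Theorem 1.** *Let Assumption 1 hold, with $l\ge2$ and $\eta=0$. Then*
$$c\,\delta\Big(1+\frac{\rho+\log D}{l}\Big)\le E^*\le C\,\delta\Big(1+\frac{f\rho}{l}\Big)\Big(f+1+\frac{\log D}{l}\Big).\tag{3}$$
*For $\rho<\infty$, Algorithm 1 below achieves the upper bound with $|u_i[k]|\le6\delta$.*

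**Corollary 1.** *A family of networks that satisfy the hypotheses of Theorem 1 with a common $f$ is string stabilizable if and only if $(\rho+\log D)/l$ is bounded over the family.*

For fixed $f$, the two sides of (3) have the same order whenever either $\rho/l$ or $(\log D)/l$ is bounded. The platoons of Example 1 are string stabilizable exactly when $l=\Omega(\log D)$, while Example 2 requires $l=\Omega(D)$.

### B. Lower Bounds

Throughout this subsection, $r\equiv0$ and measurements are exact. Leaders are regarded as having zero input and zero disturbance. We fix an algorithm with spacing error $E$.

**Lemma 2.** *Consider two executions and a set $\mathcal X$. Suppose that the agents outside $\mathcal X$ are normal in both executions and obtain the same messages and measurements from $\mathcal X$ in both. Let $i\notin\mathcal X$. Suppose also that, for $s=1,\dots,k$, the two disturbance vectors of step $k-s$ differ by a constant on the ball of radius $s(l+1)$ about $i$ in $\mathcal G-\mathcal X$. Then $i$ has the same history through step $k$ in both executions.*

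*Proof.* We use induction on $k$, with all distances taken in $\mathcal G-\mathcal X$. For $k=0$, all agents outside $\mathcal X$ obtain the same measurements, and hence the same messages.

For $k\ge1$, every agent within $l+1$ hops of $i$ satisfies the hypothesis for $k-1$. These agents have therefore applied the same inputs, and their positions at time $k$ differ between the executions by a common constant. Thus the agents within $l$ hops of $i$ begin the exchange of step $k$ with the same histories. In $l$ rounds, only they and $\mathcal X$ can influence $i$. ∎

The next lemma uses a disturbance that grows linearly with the level. Such a disturbance violates the bound $\delta$ globally. However, each pair of neighbors sees only a part of it, and that part is admissible after a constant is subtracted.

**Lemma 3.** *Let $R_1\le R_2\le\cdots$ be an unbounded sequence of positive integers with the following property. In attack-free executions, the history of any agent $i$ through step $k$ is unchanged if, for each $s$, the disturbances of step $k-s$ are changed by a constant on $\{v:|h(v)-h(i)|<R_s\}$ and arbitrarily elsewhere. Then*
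$$E\ge\frac\delta4\sum_{s:\,R_s\le D/4}\frac1{R_s}.\tag{4}$$

*Proof.* Let $k$ be the number of terms in the sum. Take a path $v_0,\dots,v_D$ with $h(v_j)=j$, and put
$$g_s(t)=\min\{\max\{t,R_s\},D-R_s\}.$$
For $j=0,\dots,D-1$, let $\mathsf E_j$ be the attack-free execution in which each follower $v$ has $w_v[k]=0$ and
$$w_v[k-s]=\delta\operatorname{sat}\Big(\frac{g_s(h(v))-g_s(j)}{R_s}\Big),\qquad s=1,\dots,k.\tag{5}$$
Here $\operatorname{sat}$ is the projection onto $[-1,1]$.

On the set $\{v:|h(v)-j|\le R_s\}$, the saturation is inactive. If this set contains the leaders, then $g_s(j)=g_s(0)$, so (5) also gives their disturbance correctly. Hence the disturbance on this set equals $\delta g_s(h(v))/R_s$ plus a constant. It follows that $v_j$ has the same history in $\mathsf E_{j-1}$ and $\mathsf E_j$ for $0<j<D$.

Let $S_j$ be the sum of the inputs of $v_j$ through step $k$ in these executions, with $S_0=0$ and with $S_D$ taken from $\mathsf E_{D-1}$. The spacing of $v_j$ and $v_{j+1}$ at time $k+1$ in $\mathsf E_j$ gives
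$$S_{j+1}-S_j+\delta\sum_{s=1}^k\frac{g_s(j+1)-g_s(j)}{R_s}\le E .$$
Summing over $j$ yields
$$S_D+\delta\sum_{s=1}^k\frac{D-2R_s}{R_s}\le DE .$$

The function $g_s$ is constant on the levels above $D-R_s$. Hence $v_D$ has the same history in $\mathsf E_{D-1}$ as in the undisturbed execution. Its position there is $S_D$, so $|S_D|\le DE$. Since $D-2R_s\ge D/2$, we obtain (4). ∎

*Proof of Theorem 1 (Lower bound).*

**Step 1.** A follower may receive either disturbance $\delta$ or $-\delta$ at step $0$, with all else unchanged. Thus $E\ge\delta$.

**Step 2.** By Lemma 2 with $\mathcal X=\emptyset$, Lemma 3 applies with $R_s=s(l+2)$. Therefore
$$E\ge\frac{\delta}{4l+8}\ln\frac{D}{4l+8}.$$
Adding the bound of Step 1 gives $2E\ge\delta\ln D/(4l+8)$.

**Step 3.** Let $\rho\ge2$, and take $\mathcal F_1,\mathcal F_2,a,b$ attaining $\rho$. We may assume that $\mathcal F_1$ and $\mathcal F_2$ are disjoint. Put $\mathcal X=\mathcal F_1\cup\mathcal F_2$, and measure distances in $\mathcal G-\mathcal X$. The remaining leaders form a nonempty clique. Hence one of $a,b$, say $a$, is at distance at least $(\rho-1)/2$ from them.

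Let $N\ge1$ be an integer such that $R=(N-1)(l+1)<(\rho-1)/2$. The ball $\mathcal S$ of radius $R$ about $a$ contains no leader and is disjoint from the ball of radius $R$ about $b$.

We build two executions together, round by round. In the first, $\mathcal A=\mathcal F_1$ and the agents in $\mathcal S$ receive disturbance $\delta$ at every step. In the second, $\mathcal A=\mathcal F_2$ and they receive $-\delta$. All other disturbances vanish. Each agent of $\mathcal X$ is normal in one execution. In the other, it gives its neighbors outside $\mathcal X$ the same messages and measurement values that they obtain from it where it is normal.

By Lemma 2, both $a$ and $b$ apply the same inputs in the two executions through step $N-1$. The two values of $x_a[N]-x_b[N]$ thus differ by $2\delta N$, so $E\ge\delta N$. Maximizing $N$ gives $E\ge\delta(\rho-1)/(2l+2)$, including the case $\rho=\infty$.

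The three steps together prove the lower bound in (3). ∎

### C. The Algorithm

Assume now that $l\ge2$ and $\rho<\infty$. The agents will jointly simulate an attack-free copy of the network, and each follower will track its own copy. For use in Section V, we allow $\eta\ge0$ and use only $\nu$ rounds per step, where $1\le\nu\le l$.

Define the cumulative input and the *free position* by
$$U_i[k]=\sum_{t<k}u_i[t],\qquad p_i[k]=x_i[k]-U_i[k],$$
with $U_i\equiv0$ for leaders. The algorithm relies only on the following property.

**(P)** The free positions of normal agents start at $r[0]$ and change by at most $\delta$ per step, and those of normal leaders equal $r$. After the first round of step $t$, each normal $a$ knows $p_b[t]-p_a[t]$ up to $\eta$ for each normal neighbor $b$.

This property holds if every agent $b$ includes $U_b[t]$ in its first message of step $t$.

We need three tools. The first is a path filter of the kind used in [14], [15], and in the message covers of [1], [3]. Since the graph is known, each path can be assigned its own slot in the messages.

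**Lemma 4.** *Let $a,b$ be normal with $d(a,b)\le t$. Suppose that every path from $b$ to $a$ of at most $\lambda(t)$ hops delivers a number, and that the paths avoiding $\mathcal A$ deliver $z\pm\zeta$, where $\zeta$ is known. Then $a$ can compute $z$ up to $2\zeta$. In particular, $b$ can send any message reliably to $a$ within $\lambda(t)$ rounds.*

*Proof.* Agent $a$ selects a number $\hat z$ and an $f$-local set $\mathcal F$ not containing $a,b$ such that all paths avoiding $\mathcal F$ deliver $\hat z\pm\zeta$. The pair $(z,\mathcal A)$ is one possible choice. By Lemma 1, some path avoids $\mathcal F\cup\mathcal A$, so $|\hat z-z|\le2\zeta$. For messages, take $\zeta=0$. ∎

If $b$ is adversarial and no such choice exists, $a$ uses a default value.

The second tool is Byzantine broadcast [16]. Consider $3f+1$ agents with reliable pairwise channels, at most $f$ of them Byzantine. There is a protocol of $f+1$ rounds after which all normal participants hold the same value. This value is the designated sender's value whenever the sender is normal.

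The third tool is a rule for attack-free networks. It is a discrete-time version, with one uncontrolled node, of the clock synchronization rule of [11], [17]. Fix a leader $o$, and consider
$$z_v[m+1]=z_v[m]+\gamma_v[m]+\xi_v[m],\qquad|\xi_v[m]|\le\theta,\qquad\gamma_o\equiv0,\tag{6}$$
where $\theta>0$ and all $z_v[0]$ are equal. We call the index $m$ a *tick*. Each node $v\ne o$ has estimates of $z_u-z_v$ for its neighbors $u$, with error at most $e$. Let $\alpha^+$ be the largest estimate and $-\alpha^-$ the smallest, and put $\kappa=3(e+8\theta)$. The rule is
$$\gamma_v=\begin{cases}4\theta,&\text{if }\alpha^+>(j-\frac12)\kappa\text{ and }\alpha^-<(j+\frac12)\kappa\text{ for some odd }j\ge1,\\-4\theta,&\text{otherwise.}\end{cases}\tag{7}$$

**Lemma 5.** *Under (6) and (7), for all $v,w$, and $m$,*
$$|z_v[m]-z_w[m]|\le\big(2\lceil\log_2(D+1)\rceil+7\big)\,\kappa\,d(v,w).$$

The proof is in Appendix B. We now set
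$$\Lambda=\lambda(5),\quad\varepsilon=2\eta\Lambda,\quad\tau=\frac\sigma\nu,\quad\theta=\tau(\delta+6\varepsilon),\quad T=\Big\lceil1+\tau+\frac{(f+3)\Lambda}{\nu}\Big\rceil .$$

---

**Algorithm 1.** The procedures for different steps $t$ run concurrently. Leaders take part in 1) and 2).

**1) Measure.** For each $b\in B(a,5)$, the estimates in (P) are added along every path from $b$ to $a$ of at most $\Lambda$ hops. Agent $a$ applies Lemma 4 with $\zeta=\eta\Lambda$ to obtain an estimate $Z_t(a,b)$ of $p_b[t]-p_a[t]$. We call $Z_t(a,\cdot)$ the *report* of $a$.

**2) Publish.** The committee $\mathcal Q_a$ runs Byzantine broadcast on this report, over the channels of Lemma 4. Each member sends the outcome to all agents, which take the majority. From now on, $Z_t$ denotes the published reports. By convention, $Z_0\equiv0$.

**3) Form virtual agents.** For each $v\ne o$, select a set $\mathcal C\subset\mathcal Q_v$ of $2f+1$ nodes and a function $\varphi:\mathcal C\to\mathbb R$ such that
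$$\varphi(b)-\varphi(a)=Z_t(a,b)\pm\varepsilon\qquad\text{for all }a,b\in\mathcal C.\tag{8}$$
The selection follows a fixed rule that depends only on the reports of $\mathcal Q_v$ and gives $\varphi\equiv0$ at $t=0$. For $v=o$, let $\mathcal C$ be a fixed set of $2f+1$ leaders, and let $\varphi\equiv0$. For $b\in B(v,3)$ and each neighbor $u$ of $v$, put
$$\begin{aligned}
I_t(b,v)&=\operatorname*{med}_{a\in\mathcal C}\big(Z_t(b,a)-\varphi(a)\big),\\
O_v[t+1]&=O_v[t]+\operatorname*{med}_{b\in\mathcal Q_v}\big(I_{t+1}(b,v)-I_t(b,v)\big)\qquad(v\ne o),\\
M_t(b,v)&=I_t(b,v)-O_v[t],\\
H_t(v,u)&=\operatorname*{med}_{b\in\mathcal Q_v}\big(M_t(b,u)-M_t(b,v)\big),
\end{aligned}$$
where $O_v[0]=0$ and $O_o\equiv0$. Extend $H_t$ to real $t$ by linear interpolation.

**4) Update.** Let $Y_v(0)=0$ and $Y_v((m+1)\tau)=Y_v(m\tau)+\gamma_v[m]$, with linear interpolation in between. Here $\gamma_o\equiv0$, and the other $\gamma_v[m]$ are given by (7) with $e=6\varepsilon$ and the estimates
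$$H_{m\tau}(v,u)+Y_u(m\tau)-Y_v(m\tau).$$
At step $k$, follower $i$ chooses its input so that
$$U_i[k+1]=M_t(i,i)+Y_i(t),\qquad t=\max\{k-T,0\}.\tag{9}$$

---

### D. Error Analysis

**Proposition 1.** *Let Assumption 1 and (P) hold, with $l\ge2$ and $\rho<\infty$. Then each normal follower can evaluate (9) at step $k$, and $|U_i[k+1]-U_i[k]|\le6\delta+36\varepsilon$. Moreover, for distinct normal $a,b$ and at all times,*
$$|(p_a+U_a)-(p_b+U_b)|\le C\Big(\delta+\frac{(f+1)\Lambda\delta}{\nu}+(\varepsilon+\theta)\,d(a,b)\log(2D)\Big).\tag{10}$$

*Proof.*

**Step 1: The reports are consistent.** Members of a committee are at distance at most four, and at most $f$ of them are adversarial. Hence the normal members of $\mathcal Q_a$ agree on the report of $a$, and they form a majority. All normal agents therefore obtain the same $Z_t$, and compute the same quantities in parts 3) and 4) of the algorithm. By Lemma 4,
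$$Z_t(a,b)=p_b[t]-p_a[t]\pm\varepsilon\qquad\text{if }a,b\text{ are normal}.\tag{11}$$
The number of rounds needed for a report to reach an agent at distance at most $j+2$ from its author is at most
$$\lambda(5)+(f+1)\lambda(4)+\lambda(j+4)\le(f+3)\Lambda+\sigma j.\tag{12}$$

**Step 2: Each node has a virtual free position.** Let $v\ne o$. Condition (8) is feasible, since one may take $2f+1$ normal members and their true free positions. For the selected pair $(\mathcal C,\varphi)$, equations (8) and (11) show that $p_a[t]-\varphi(a)$ varies by at most $2\varepsilon$ over the normal $a\in\mathcal C$. Let $\omega_v[t]$ be one of these values, and let $\omega_o[t]=r[t]$.

In both cases $\mathcal C$ contains at most $f$ adversaries. Hence, for normal $b\in B(v,3)$,
$$I_t(b,v)=\omega_v[t]-p_b[t]\pm3\varepsilon .$$
For $v\ne o$, it follows that
$$O_v[t+1]-O_v[t]=\omega_v[t+1]-\omega_v[t]\pm(\delta+6\varepsilon).$$
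Define $q_v=\omega_v-O_v$. Then $q_o=r$ and $q_v[0]=r[0]$. For all $v$, all neighbors $u$ of $v$, and all normal $b\in B(v,3)$, we have
$$\begin{aligned}
|q_v[t+1]-q_v[t]|&\le\delta+6\varepsilon,\\
M_t(b,v)&=q_v[t]-p_b[t]\pm3\varepsilon,\\
H_t(v,u)&=q_u[t]-q_v[t]\pm6\varepsilon.
\end{aligned}\tag{13}$$
These relations hold even if $u$ or $v$ is adversarial.

Interpolate $q_v$ linearly and put $z_v[m]=q_v(m\tau)+Y_v(m\tau)$. By (13), these variables satisfy (6), and the estimates used in (7) have error at most $6\varepsilon$. Thus Lemma 5 applies to them.

**Step 3: The data arrive in time.** Rule (7) passes information over one hop per tick. Hence $Y_i(m\tau)$ depends on $H_{m'\tau}(v,\cdot)$ only if $d(i,v)\le m-m'-1$. That quantity is determined by reports from $B(v,3)$ for steps up to $m'\tau+1$.

By (12) with $j=m-m'$, these reports are available to $i$ at every step
$$k\ge m'\tau+1+\frac{(f+3)\Lambda+\sigma(m-m')}{\nu}=m\tau+1+\frac{(f+3)\Lambda}{\nu}.$$
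To evaluate $Y_i(k-T)$, only ticks with $m\tau\le k-T+\tau$ are needed. The choice of $T$ therefore suffices. By (12) with $j=0$, it also suffices for $M_{k-T}(i,i)$. For $k\le T$, equation (9) simply gives $U_i[k+1]=0$.

**Step 4: Errors and inputs.** Let $t$ be as in (9), and let $m=\lfloor t/\tau\rfloor$. Between consecutive ticks, $q_v+Y_v$ changes by at most $5\theta$. By (9) and (13), each normal follower $i$ satisfies
$$p_i[k+1]+U_i[k+1]=z_i[m]\pm\big((T+1)\delta+3\varepsilon+5\theta\big).$$
A normal leader satisfies the same relation with $z_o[m]$ in place of $z_i[m]$, and it lies within one hop of $o$. Since $T\le2+(f+4)\Lambda/\nu$, Lemma 5 gives (10).

Finally, (13) shows that $M_t(i,i)$ changes by at most $2\delta+12\varepsilon$ per step. The slope of $Y_i$ is at most $4\theta/\tau=4\delta+24\varepsilon$ in absolute value. Adding these bounds gives the bound on the input. ∎

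*Proof of Theorem 1 (Upper bound).* We may assume $\rho<\infty$. Apply Proposition 1 with $\nu=l$ and $\eta=0$. Then $\varepsilon=0$, $\theta=\sigma\delta/l$, and $\Lambda/l\le5\sigma$. Hence $|u_i[k]|\le6\delta$, and all normal $a,b$ satisfy
$$|x_a[k]-x_b[k]|\le C\sigma\delta\Big(f+1+\frac{d(a,b)\log(2D)}{l}\Big).\tag{14}$$
The case $d(a,b)\le2$ gives (3). ∎

Taking $b$ to be a normal leader in (14) also bounds the tracking error $|x_a-r|$.

### E. The One-Hop Case and Comparisons with Related Works

The assumption $l\ge2$ ensures that fewer than one third of each committee is adversarial. Without it, short detours are not enough.

**Proposition 2.** *Let $f=395$ and $\eta=0$. For every $D\ge2$, there is a network of depth $D$ that satisfies Assumption 1 and has $\rho\le5$ for every $l$, such that $E^*\ge\delta D/6$ for $l=1$, while $E^*\le C\delta\log D$ for $l=2$.*

*Proof.* Take layers $0,\dots,D$, each a clique of $993$ nodes, with the leaders forming layer $0$. Join consecutive layers by the point-line incidence graph of the projective plane of order $31$. This graph has degree $32$ and second singular value $\sqrt{31}$. By the expander mixing lemma, the number of edges between sets of sizes $s$ and $s'$ in consecutive layers is at least
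$$\frac{32ss'}{993}-\sqrt{31ss'},$$
which is positive for $s,s'\ge203$. Two $f$-local sets leave at least $993-790=203$ nodes in each layer. Hence $\rho\le5$, and Theorem 1 gives the claim for $l=2$.

Now let $l=1$. Partition $\mathcal V$ into $\mathcal F_1,\mathcal F_2,\mathcal F_3$, each having $331$ nodes in every layer. Each part is $f$-local because $331+64=f$. We use a three-scenario argument in the manner of [18].

Consider a fictitious run of a given algorithm with $r\equiv0$, no disturbances, and no adversaries. Alter the measurements between $\mathcal F_2$ and the followers in $\mathcal F_3$ as if those followers were displaced by $\delta k$ at time $k$.

If $\mathcal A=\mathcal F_2$ or $\mathcal A=\mathcal F_3$, the adversaries can reproduce this run for all normal agents, with no disturbances. If $\mathcal A=\mathcal F_1$, give the followers in $\mathcal F_3$ the disturbance $\delta$ at every step, and let the adversaries supply the messages and measurements of the fictitious run. A discrepancy then originates only on links between layers $0$ and $1$. As in Lemma 2, it has reached at most layer $2k$ by the end of step $k$.

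Choose $a\in\mathcal F_1$, $b\in\mathcal F_2$, and $v\in\mathcal F_3$ in layer $D$. Let $S_a,S_b,S_v$ be their cumulative inputs at time $N=\lceil D/2\rceil$ in the fictitious run. The three executions produce the spacings
$$S_v-S_a,\qquad S_a-S_b,\qquad S_b-S_v-\delta N .$$
These sum to $-\delta N$, so one of them has magnitude at least $\delta D/6$. ∎

**Remark 1.** The gain from one hop to two in Proposition 2 comes from the sparser adversary that accompanies a longer relay range. Faster communication alone would not explain it.

**Remark 2.** Running a gradient rule on virtual nodes, each maintained by $3f+1$ agents, is the idea of [12]. There, the groups are disjoint cliques added to the network. Here, they are overlapping subsets of a given graph, and the lower bound shows that the dependence on $\rho$ cannot be removed. Publishing the reports lets the virtual network run at $l/\sigma$ hops per step, which produces the factor $1/l$ in (3).

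**Remark 3.** The lower bounds of [10], [11] hide skew in uncertain message delays, which correspond to $\eta>0$. Lemma 3 needs no measurement error. It shows that the finite speed of information alone forces a logarithmic error.

## V. Resilient Formation Keeping in Time-Varying Networks

We now let sensing and communication at step $k$ use only the edges of a subgraph $\mathcal G[k]\subset\mathcal G$. Each edge of $\mathcal G$ is active at least once in every $K$ consecutive steps. The agents know $K$ and the union graph $\mathcal G$, but not the schedule. Locality, $\rho$, $D$, and the spacing error all refer to $\mathcal G$. Let $E_K^*$ be the optimal spacing error, with the supremum in Problem 1 also taken over all such schedules.

**Theorem 2.** *Let Assumption 1 hold, with $l\ge2$, $K\ge2$, $D\ge8$, and $\eta\ge0$. Then*
$$cK\delta\log D\le E_K^*\le C(1+f\rho)^2(K\delta+\eta)\log D .\tag{15}$$
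*The lower bound holds even without adversaries, with exact measurements, and for a known periodic schedule.*

*Proof. (Lower bound)* Let $K'=\lfloor K/2\rfloor$, and activate edges only at the steps $jK'$, where $j=0,1,\dots$. At step $jK'$, activate an edge if the levels of both its ends lie in $\{2m+j,2m+j+1\}$ for some integer $m$. Every edge is then active in any $2K'\le K$ consecutive steps.

At an active step, each connected component occupies at most two consecutive levels. Neither sensing nor relaying can therefore move information by more than one level in that step. The induction of Lemma 2, with bands of levels in place of balls, shows that Lemma 3 applies with $R_s=\lceil s/K'\rceil+1$. Each integer $R\ge2$ occurs $K'$ times in this sequence. Hence
$$E_K^*\ge\frac{K'\delta}{4}\sum_{R=2}^{\lfloor D/4\rfloor}\frac1R\ge cK\delta\log D .$$

*(Upper bound)* Assume $\rho<\infty$, and divide time into periods of $K$ steps. Repeating a message throughout a period implements one round on $\mathcal G$. Whenever an edge is active, its ends also exchange their current cumulative inputs. They thereby learn the difference of their free positions at the start of the period, with error at most $\eta+2K\delta$.

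Thus (P) holds with periods in place of steps, with $\nu=1$, and with $(\delta,\eta)$ replaced by $(K\delta,\eta+2K\delta)$. Run Algorithm 1 on these data. Each follower spreads the input computed at the end of a period evenly over the next period.

The actual cumulative input is then a convex combination of two consecutive commands, with weights common to all agents. The actual free position is within $2K\delta$ of each of the two corresponding samples. Hence the spacing error exceeds the bound (10) by at most $4K\delta$. Substituting $\sigma\le1+f\rho$, $\Lambda\le7(1+f\rho)$, and $f+1\le1+f\rho$ proves (15). ∎

For $\eta=0$ and bounded $f$ and $\rho$, Theorem 2 determines the order of the optimal error. A platoon that is string stabilizable with logarithmic relay range loses this property when its links merely alternate between two patterns.

## VI. Conclusion

We have characterized the relay range needed for string stability under Byzantine attacks. Under Assumption 1, with fixed $f$, $l\ge2$, and exact measurements on a static undirected network, it has order $\rho+\log D$. For switching networks with bounded $f$ and $\rho$ and exact measurements, the optimal error has order $K\delta\log D$ at every such relay range.

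Several questions remain open. The bounds in (3) do not match when both $\rho/l$ and $(\log D)/l$ are large. The path filter can require exponentially many messages, and we have not optimized communication or computation. Directed networks and unknown union graphs are also not covered.

## Appendix

### A. Proof of Lemma 1

1) We first prove the following claim for all unions $\mathcal X$ of two $f$-local sets. If a path between $a,b\notin\mathcal X$ has $t$ hops and contains $j$ nodes of $\mathcal X$, then $a$ and $b$ are within $t+j\rho$ hops in $\mathcal G-\mathcal X$.

We use induction on $j$, the case $j=0$ being clear. Let $v$ be the last node of $\mathcal X$ on the path, and let $v^+$ be its successor. Apply the induction hypothesis to $\mathcal X\setminus\{v\}$ and the segment from $a$ to $v$. The resulting path meets $\mathcal X$ only at its end $v$. Its previous node $v^-$ satisfies $d(v^-,v^+)\le2$, so $v$ can be bypassed in at most $\rho$ hops outside $\mathcal X$. This proves the claim.

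A path of $t$ hops is covered by at most $1+t/(2l)$ balls of radius $l$. Hence $j\le2f+ft/l$, which gives $t+j\rho\le\lambda(t)$.

2) If $B(v,2)=\mathcal V$, use $n\ge3f+1$. Otherwise, the nodes at distance one from $v$ form a separator, and so do those at distance two. Any set of at most $2f$ nodes is a union of two $f$-local sets, so by part 1 each separator has at least $2f+1$ nodes. ∎

### B. Proof of Lemma 5

The argument adapts the potential method of [11], [17]. Add $5\theta m$ to every $z_v[m]$. The increment per tick then lies in

- $[8\theta,10\theta]$ for a *fast* node, which has $\gamma_v=4\theta$;
- $[0,2\theta]$ for a *slow* node, which has $\gamma_v=-4\theta$;
- $[4\theta,6\theta]$ for the node $o$.

In particular, all variables are nondecreasing. Put $\beta=8\theta$, and define the envelopes
$$G_v^j=\min_w\big(z_w+j\kappa d(v,w)\big),\qquad P_v^j=\max_w\big(z_w-j\kappa d(v,w)\big).$$
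Call $w$ *near-optimal* for an envelope if its term is within $\beta$ of the extremum.

Suppose that $w\ne v$ is near-optimal for $G_v^j$. A neighbor closer to $v$ is ahead of $w$ by at least $j\kappa-\beta$, and no neighbor is behind by more than $j\kappa+\beta$. For $w\ne o$, this gives $\alpha^+\ge(j-\frac13)\kappa$ and $\alpha^-\le(j+\frac13)\kappa$. Hence $w$ is fast if $j$ is odd.

Likewise, a node $w\notin\{v,o\}$ that is near-optimal for $P_v^j$ has $\alpha^-\ge(j-\frac13)\kappa$ and $\alpha^+\le(j+\frac13)\kappa$. Any integer $j'$ satisfying the inequalities in (7) then has $|j'-j|<\frac56$. Hence $w$ is slow if $j$ is even. We obtain two facts:

- **(a)** If $j$ is odd and $z_v-G_v^j>\beta$, then $G_v^j$ increases by at least $4\theta$ in the next tick, and by at least $8\theta$ if $v=o$.
- **(b)** If $j$ is even and neither $v$ nor $o$ is near-optimal for $P_v^j$, then $P_v^j$ increases by at most $2\theta$.

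The gaps $z_o-G_o^1$ and $P_o^2-z_o$ start at zero and grow by at most $6\theta$ per tick. By (a) and (b), neither grows while it exceeds $\beta$. Therefore
$$-\kappa d(o,v)-2\beta\le z_v-z_o\le2\kappa d(o,v)+2\beta .\tag{16}$$

Let $\Psi_s=\sup_{m,v}\big(P_v^{2s}[m]-z_v[m]\big)$. Since $d(o,v)\le D+1$, inequality (16) gives $\Psi_0\le3\kappa(D+1)+4\beta$.

Fix $s\ge1$, and let $N=\lceil\Psi_{s-1}/(4\theta)\rceil$. For every $w$ and $m$, we have $G_w^{2s-1}[m]\ge z_w[m]-\Psi_{s-1}$. Fact (a) and monotonicity then give $G_w^{2s-1}[m+N]\ge z_w[m]-\beta$. Since this holds for all $w$,
$$z_v[m+N]\ge P_v^{2s}[m]-\beta\qquad\text{for all }v\text{ and }m.\tag{17}$$

Fix $v$, put $\Gamma=P_v^{2s}-z_v$, and call a tick *low* if $\Gamma\le3\beta$. Tick $0$ is low. At a tick that is not low, (16) shows that (b) applies. Consider any tick $m$.

- If one of the ticks $m-N,\dots,m$ is low, then $\Gamma[m]\le3\beta+10\theta+2\theta N$.
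- Otherwise $m>N$, and (b) together with (17) gives $\Gamma[m]\le\beta+2\theta N$.

In both cases $\Gamma[m]\le\Psi_{s-1}/2+5\beta$. Iterating yields $\Psi_s\le2^{-s}\Psi_0+10\beta$. For $s=\lceil\log_2(D+1)\rceil$, this is at most $3\kappa+12\beta\le7\kappa$. Thus $|z_v-z_w|\le2s\kappa d(v,w)+7\kappa$, which proves the lemma. ∎

## References

[1] L. Yuan and H. Ishii, "Reaching resilient leader-follower consensus in time-varying networks via multi-hop relays," arXiv:2411.09954, 2024.

[2] H. J. LeBlanc, H. Zhang, X. Koutsoukos, and S. Sundaram, "Resilient asymptotic consensus in robust networks," *IEEE J. Sel. Areas Commun.*, vol. 31, no. 4, 2013.

[3] L. Su and N. H. Vaidya, "Reaching approximate Byzantine consensus with multi-hop communication," *Inf. Comput.*, vol. 255, 2017.

[4] J. Usevitch and D. Panagou, "Resilient leader-follower consensus to arbitrary reference values in time-varying graphs," *IEEE Trans. Autom. Control*, vol. 65, no. 4, 2020.

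[5] H. Rezaee, T. Parisini, and M. M. Polycarpou, "Resiliency in dynamic leader-follower multiagent systems," *Automatica*, vol. 125, 2021.

[6] D. Swaroop and J. K. Hedrick, "String stability of interconnected systems," *IEEE Trans. Autom. Control*, vol. 41, no. 3, 1996.

[7] R. H. Middleton and J. H. Braslavsky, "String instability in classes of linear time invariant formation control with limited communication range," *IEEE Trans. Autom. Control*, vol. 55, no. 7, 2010.

[8] E. Tegling, B. Bamieh, and H. Sandberg, "Scale fragilities in localized consensus dynamics," arXiv:2203.11708, 2022.

[9] A. Farnam and A. Sarlette, "Toward a comprehensive impossibility result for string stability," *IEEE Trans. Autom. Control*, vol. 65, no. 4, 2020.

[10] R. Fan and N. Lynch, "Gradient clock synchronization," *Distrib. Comput.*, vol. 18, no. 4, 2006.

[11] C. Lenzen, T. Locher, and R. Wattenhofer, "Tight bounds for clock synchronization," *J. ACM*, vol. 57, no. 2, 2010.

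[12] J. Bund, C. Lenzen, and W. Rosenbaum, "Fault tolerant gradient clock synchronization," in *Proc. ACM PODC*, 2019.

[13] C. Lenzen and S. Srinivas, "Gradient TRIX," arXiv preprint, 2023.

[14] D. Dolev, "The Byzantine generals strike again," *J. Algorithms*, vol. 3, no. 1, 1982.

[15] M. V. N. A. Kumar, P. R. Goundan, K. Srinathan, and C. Pandu Rangan, "On perfectly secure communication over arbitrary networks," in *Proc. ACM PODC*, 2002.

[16] L. Lamport, R. Shostak, and M. Pease, "The Byzantine generals problem," *ACM Trans. Program. Lang. Syst.*, vol. 4, no. 3, 1982.

[17] F. Kuhn and R. Oshman, "Gradient clock synchronization using reference broadcasts," in *Proc. OPODIS*, 2009.

[18] M. J. Fischer, N. A. Lynch, and M. Merritt, "Easy impossibility proofs for distributed consensus problems," *Distrib. Comput.*, vol. 1, no. 1, 1986.
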